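# Rank collapse of optimal relevance matrices in Learning Vector Quantization with many prototypes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized matrix LVQ (GMLVQ) adapts a full relevance matrix, yet it tends to return a matrix of very low rank. We determine which rank its cost function prefers when the number $P$ of prototypes is large. We treat two classes with bounded densities, with inputs and prototypes confined to a ball. The features need not be independent. Let $k$ be the smallest dimension of a projection that preserves the Bayes error. If the Bayes boundary is regular and the difference of the class densities vanishes at least linearly at it, then optimal matrices have $k$ eigenvalues of order one. Their other eigenvalues are $O(P^{-2/k})$, and their leading eigenspace preserves the Bayes error in the limit. Our main result is that the collapse can be exact even for overlapping classes. If the class densities cross transversally at a hyperplane in a convex domain and satisfy a Lipschitz condition, then for all large $P$ every global minimizer has rank exactly one. The same holds almost surely on sufficiently large training sets. We also show that global minimization of the training cost, with suitably growing $P$, is Bayes consistent. For Lipschitz posteriors under a low noise condition, it attains the minimax rate of dimension $k$ up to a logarithm.

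**Keywords:** learning vector quantization, metric adaptation, low rank, dimension reduction, Bayes consistency

## 1 Introduction

Schneider, Biehl and Hammer [12] equipped the cost function of generalized LVQ [11] with an adaptive quadratic distance, and they proved margin bounds which do not depend on the input dimension. Their experiments show an effect which these bounds do not address. In both of their two-class problems, one of them with 144 features, the global relevance matrix ended up with a single nonzero eigenvalue. The cost function contains no rank penalty, and the trace of the matrix is fixed.

The effect has shaped the later use of the method: it is exploited for visualization [4] and counteracted by regularization [13]. The closest analysis is due to Biehl et al. [2], who derive stationarity conditions, mainly for heuristic updates. These confine the relevance matrix to an eigenspace of a second matrix. That matrix depends on the trained network, so the conditions do not express the rank or the range in terms of the data distribution. In particular, they do not tell whether the discarded directions were needed for classification.

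Related effects are known for other models. Neural networks with Gaussian inputs discard irrelevant directions under a weight penalty [10, 14]. Kernel methods can select features [9] or a subspace [5] exactly, without a penalty on the metric. Those results assume that the discarded features are independent of the relevant ones, or a slight relaxation of this.

Here we describe a mechanism which needs neither independence nor a penalty. The excess of the GMLVQ cost over its infimum is a weighted quantization error. In dimension $n$ such errors decay like $P^{-2/n}$ [7]. Every direction kept by the metric therefore slows the decay, while the loss of a necessary direction costs a constant. This leads to three results for two-class problems.

- Every network with sufficiently small cost has a spectral gap after the $k$-th eigenvalue, where $k$ is the smallest dimension that preserves the Bayes error. Optimal networks have this gap when the Bayes boundary is regular in one of two senses (Section 3).
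- The small eigenvalues of global minimizers vanish exactly for large $P$ in two situations. One is that the minimizers keep a positive margin. The other, much harder, is that of overlapping classes with a linear Bayes rule, under a Lipschitz condition on a convex domain (Section 4).
- Global minimizers of the training cost are Bayes consistent and inherit the spectral gap. For Lipschitz posteriors they converge at a rate whose exponent does not involve the input dimension (Section 5).

The selected subspace is the smallest one that determines the Bayes *decision*, known as the central discriminant subspace [6]. Directions which change the posterior without changing the decision are discarded too. The results concern the cost function, and we do not prove that gradient descent finds its minimum.

## 2 Review of GMLVQ

Inputs $x$ lie in a ball of radius $B$ in $\mathbb R^N$ and carry labels $y=\pm1$. As in [12, Section 4], a network consists of at most $P$ labeled prototypes $w_j$ in this ball and a positive semidefinite matrix $\Lambda$ of trace one. Put $|v|_\Lambda^2=v^T\Lambda v$ and

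$$d_\pm(x)=\min_{w_j\text{ labeled }\pm}|x-w_j|_\Lambda^2,\qquad r_\pm=\sqrt{d_\pm},\qquad d=d_++d_- .$$

An input receives the label of its closest prototype. The cost of an example is $\Phi((d_y-d_{-y})/d)$, which does not change when $\Lambda$ is rescaled. We read $d_y/d$ as $1/2$ if $d=0$. If only one label occurs among the prototypes, we read it as $0$ for that label and $1$ for the other.

We assume that $\Phi\in C^1[-1,1]$, that $\Phi'>0$, and that $\Phi(t)+\Phi(-t)$ is constant. This covers the identity and the logistic function. Up to an increasing affine map, the cost is then $\phi(d_y/d)$, where

$$\phi(t)=\frac{\Phi(2t-1)-\Phi(-1)}{\Phi(1)-\Phi(-1)},\qquad \phi(1-t)=1-\phi(t),\qquad 0<c_0\le\phi'\le c_1 .$$

Let $\eta(x)=\mathbb E[y\mid x]$. Let $\sigma=\operatorname{sgn}\eta\in\{\pm1\}$ be the Bayes rule and $\mathrm{err}^*$ its error. With $\psi=d_\sigma/d$, the symmetry of $\phi$ gives

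$$\phi(d_y/d)-\mathbf 1\{y\ne\sigma(x)\}=y\,\sigma(x)\,\phi(\psi(x)).\tag{1}$$

Hence the expected cost is $\mathrm{err}^*+\varepsilon$, with the *excess cost*

$$\varepsilon=\mathbb E\big[|\eta|\,\phi(\psi)\big].\tag{2}$$

A network can disagree with $\sigma$ only where $\psi\ge1/2$, so its classification error is at most $\mathrm{err}^*+2\varepsilon$. We write $V_P$ for the infimum of $\varepsilon$ over all networks.

Except in Section 5, the inputs have a bounded density. We denote its product with $\eta$ by $f$, so that $f$ is the difference of the prior-weighted class densities. Then $\varepsilon=\int|f|\phi(\psi)$. By dominated convergence $\varepsilon$ is continuous in the parameters, so $V_P$ is attained. We call a network which attains it a *minimizer*.

Let $f^\pm$ be the positive and negative parts of $f$, and let $K_\pm$ be their essential supports. For a subspace $U$, let $f_U^\pm$ be their marginals on $U$. Let $\mathrm{err}(U)$ be the Bayes error after orthogonal projection to $U$. Then

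$$\mathrm{err}(U)-\mathrm{err}^*=\int_U\min\{f_U^+,f_U^-\}.\tag{3}$$

This is continuous in $U$, since rotations act continuously on $L^1$. We call $U$ *sufficient* if (3) vanishes. We let $k$ be the least dimension of a sufficient subspace, and we assume $1\le k<N$.

Suppose that $f\ne0$ almost everywhere on a convex body $D$ and $f=0$ outside it. Then $U$ is sufficient if and only if the distributional derivative $\partial_v\sigma$ vanishes in the interior of $D$ for all $v\perp U$. In this case the sufficient subspace $S$ of dimension $k$ is unique, and

$$S^\perp=\{v:\partial_v\sigma=0\}.\tag{4}$$

We also use the following fact. Along any sequence of networks,

$$\varepsilon\to0\quad\Longrightarrow\quad\sup_{K_\pm}r_\pm\to0.\tag{5}$$

Indeed, both labels eventually occur, so that $\psi\ge d_\sigma/(8B^2)$. The functions $r_\pm$ are 1-Lipschitz. By compactness, balls of a fixed radius centered in $K_\pm$ have $f^\pm$-mass bounded below.

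The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to positive constants which do not depend on $P$ or on the network.

## 3 The spectrum of the relevance matrix

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Lambda$ and $s_i=\sqrt{\lambda_i}$. Let $U_j$ be spanned by the first $j$ vectors of a corresponding orthonormal eigenbasis. Let $M_n$ bound all $n$-dimensional marginals of $|f|$.

If the metric brings points of opposite classes close together, the prototypes must resolve this small distance in every direction that the metric retains. The following lemma quantifies this.

**Lemma 1.**

(a) *If $\sigma(x)=+$, $\sigma(x')=-$, $|x-x'|_\Lambda\le s$ and $\psi(x),\psi(x')\le1/10$, then $d(x)\le\frac52s^2$.*

(b) *Let $\pi$ be a measure of mass $\ell>0$ on pairs with $|x-x'|_\Lambda\le s$, whose marginals are at most $f^+$ and $f^-$. If $\ell\ge20\varepsilon/c_0$, then $s>0$, and for all $n\le N$*

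$$\ell^{1+n/2}\,s_1\cdots s_n\le2M_nP\,(20s^2\varepsilon/c_0)^{n/2}.\tag{6}$$

*Proof.* (a) We have $r_+(x)\le r_-(x)/3$ and $r_-(x')\le r_+(x')/3$. Therefore

$$r_-(x)\le s+\tfrac13r_+(x')\le\tfrac43s+\tfrac19r_-(x).$$

Thus $r_-(x)\le\frac32s$, and $d(x)\le\frac{10}9r_-(x)^2\le\frac52s^2$.

(b) The $\pi$-integral of $\psi(x)+\psi(x')$ is at most $\varepsilon/c_0$. So this sum is at most $2\varepsilon/(c_0\ell)\le1/10$ on pairs of total mass at least $\ell/2$. For these pairs, (a) gives $d_+(x)\le\delta^2:=5s^2\varepsilon/(c_0\ell)$.

We may assume $s_n>0$. The projection of such an $x$ to $U_n$ lies in one of $P$ boxes with sides $2\delta/s_i$. Hence $\ell/2\le M_nP(2\delta)^n/(s_1\cdots s_n)$, which is (6). The case $n=1$ shows that $s>0$. ∎

Let $\ell_*$ be the minimum of (3) over subspaces of dimension $k-1$. It is positive by compactness.

**Theorem 1.** *Every network with $\varepsilon\le c_0\ell_*/20$ satisfies $s_k>0$ and*

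$$\frac{s_1}{s_k}\le CP\varepsilon^{k/2},\qquad\frac{s_{k+1}}{s_k}\le CP\varepsilon^{(k+1)/2},\tag{7}$$

$$\mathrm{err}(U_k)-\mathrm{err}^*\le C\varepsilon+C\big(P\varepsilon^{(k+1)/2}\big)^{2/(k+3)}.\tag{8}$$

*The constant $C$ depends only on $k$, $B$, $M_k$, $M_{k+1}$, $\ell_*$ and $\Phi$.*

*Proof.* Give $z\in U_j$ the density $\min\{f^+_{U_j},f^-_{U_j}\}$. On the fiber over $z$, draw $x$ and $x'$ from the normalized restrictions of $f^+$ and $f^-$. This defines a measure $\pi$ as in Lemma 1, with $\ell=\mathrm{err}(U_j)-\mathrm{err}^*$ and $s=2Bs_{j+1}$.

For $j=k-1$ we have $\ell\ge\ell_*$. So $s_k>0$, and $s_1\cdots s_n\le CP\varepsilon^{n/2}s_k^n$ for $n=k$ and $n=k+1$. This gives (7).

For $j=k$, either $\ell<20\varepsilon/c_0$, or (6) applies with $n=k+1$ and gives $\ell^{(k+3)/2}\le CP\varepsilon^{(k+1)/2}$. This proves (8). ∎

Theorem 1 applies to any network, however it was trained. It shows that $V_P\gtrsim P^{-2/k}$, and that an excess cost of $o(P^{-2/(k+1)})$ forces a spectral gap at $k$. By (6) with $j=0$ and $n=N$, a fixed nonsingular matrix can do no better than order $P^{-2/N}$.

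We now bound $V_P$ from above. Let $S$ be a sufficient subspace of dimension $k$, with orthogonal projection $\Pi$. We call a closed set $\Gamma\subset S$ a *regular boundary* if two conditions hold:

- $S\setminus\Gamma$ is the disjoint union of open sets $O_\pm$, and $\pm f\ge0$ almost everywhere on $\Pi^{-1}O_\pm$.
- Within each bounded part of $S$, the $t$-neighborhood of $\Gamma$ has volume $O(t)$.

The zero set of a $C^1$ function whose gradient does not vanish there satisfies the second condition.

**Theorem 2.** *Assume that a regular boundary $\Gamma$ exists. Consider networks with $P\to\infty$ and $\varepsilon=O(V_P)$.*

(a) *If $|f(x)|\lesssim\operatorname{dist}(\Pi x,\Gamma)$, then*

$$V_P\asymp P^{-2/k},\qquad\lambda_k\gtrsim1,\qquad\lambda_{k+1}\lesssim P^{-2/k},\qquad\mathrm{err}(U_k)\to\mathrm{err}^* .$$

*If $S$ is the only sufficient subspace of dimension $k$, then $U_k\to S$.*

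(b) *If $|f|\ge c$ on a convex body $D$ and $f=0$ outside it, then $\lambda_{k+1}/\lambda_k\to0$ and $U_k\to S$.*

Part (a) includes smoothly overlapping classes. Part (b) includes noise-free labels without a gap between the classes.

*Proof.* Take $\Lambda$ proportional to $\Pi$. Divide the projected ball into layers $t/2<\operatorname{dist}(z,\Gamma)\le t$, with $t$ dyadic and bounded above. Put $a=1/(k+2)$ and $h_t=ht^a$. In each layer with $h_t\le t$, choose maximal $h_t$-separated subsets of its parts in $O_+$ and $O_-$. Use them as prototypes with these labels.

The number of prototypes is $\lesssim\sum_tt\,h_t^{-k}\lesssim h^{-k}$, so we can take $h\asymp P^{-1/k}$. A segment from $O_+$ to $O_-$ meets $\Gamma$. Hence $\psi\le\min\{1,4h_t^2/t^2\}$ on every layer.

(a) A layer has $|f|$-mass $O(t^2)$. Therefore $V_P\lesssim\sum_th_t^2\lesssim h^2$. The claims follow from Theorem 1 and the continuity of (3).

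(b) A layer has mass $O(t)$. Therefore $V_P\lesssim h^{1/(1-a)}$, and so $P\varepsilon^k\to0$.

Let $\mu(v)$ be the volume of the set of $x$ with $x,x+v\in D$ and $\sigma(x)\ne\sigma(x+v)$. This function is continuous. Convexity of $D$ gives $\mu(iv)\le i\mu(v)$ for positive integers $i$. If $v\notin S^\perp$, then $\mu(t_0v)>0$ for some $t_0>0$, by (4). It follows that $\mu(tv')\gtrsim t$ for all small $t>0$ and all $v'$ near $v$.

Let $v_P$ be unit vectors which stay away from $S^\perp$. Pair $x$ with $x+tv_P$, or with $x-tv_P$, wherever $\sigma$ changes from $+$ to $-$. One of the two choices gives a measure $\pi$ with $\ell\asymp t$ and $s=t|v_P|_\Lambda$. Choose $t=C\varepsilon$ with $C$ large. Lemma 1 yields $|v_P|_\Lambda>0$ and

$$s_1\cdots s_{k+1}\lesssim P\varepsilon^k|v_P|_\Lambda^{k+1}=o\big(|v_P|_\Lambda^{k+1}\big).$$

This is impossible along any subsequence with $v_P\perp U_k$, since then $|v_P|_\Lambda\le s_{k+1}$. Thus $U_k\to S$. Finally, we can choose $v_P\in S\cap U_{k-1}^\perp$. Then $|v_P|_\Lambda\le s_k$, which gives $s_{k+1}=o(s_k)$. ∎

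## 4 Exact collapse

Theorem 2 allows the remaining eigenvalues to be small but positive. A small eigenvalue increases the distance to the correct prototype, which is harmful. It also increases the distance to the wrong prototype, which is useful. When there is a margin, the first effect dominates for a simple reason.

**Theorem 3.** *In the setting of Theorem 2(a), consider minimizers with $P\to\infty$. Suppose that the $\Lambda$-distance between $K_+$ and $K_-$ stays above some $\gamma>0$. Then $\operatorname{rank}\Lambda=k$ for all large $P$.*

*Proof.* By (5), $r_\pm\le\gamma/2$ on $K_\pm$ for large $P$. Delete every prototype labeled $\pm$ whose $\Lambda$-distance from $K_\pm$ exceeds $\gamma/2$. This does not increase $\psi$ on $K_+\cup K_-$. So we still have a minimizer, and now $r_{-\sigma}\ge\gamma/2$ there.

Suppose $s_{k+1}>0$, and let $\Pi'$ project to $U_{k+1}$. For small $t>0$, the matrix $\Lambda-t\Pi'$ is admissible after rescaling. The right derivative of $d_\pm$ at $t=0$ is $-b_\pm$, where $b_\pm(x)=|\Pi'(x-w)|^2$ for one of the closest prototypes $w$ labeled $\pm$. Minimality gives

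$$\int|f|\,\phi'(\psi)\,\frac{d_\sigma b_{-\sigma}-d_{-\sigma}b_\sigma}{d^2}\ge0 .$$

Hence $\int|f|b_\sigma\lesssim\varepsilon$. By Markov's inequality, half of the mass of $|f|$ lies in the $P$ sets $\{|\Pi'(x-w_j)|^2\le C\varepsilon\}$. But their total mass is $O(P\varepsilon^{(k+1)/2})\to0$, a contradiction. Theorem 1 gives $s_k>0$. ∎

For overlapping classes this argument fails. The denominator $d$ tends to zero at the class boundary, and both effects are concentrated there. Our main result decides this competition for linear Bayes rules.

**Theorem 4.** *Let $D$ be a convex body in the ball. Let $e$ be a unit vector such that the hyperplane $e\cdot x=t_*$ meets the interior of $D$. Suppose that*

$$f(x)=(e\cdot x-t_*)\,p(x)\ \text{ on }D,\qquad f=0\ \text{ outside }D,$$

*where $p$ is positive and Lipschitz on $D$. Then there is $P_0$ such that the following holds for every $P\ge P_0$.*

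(a) *Every minimizer has a matrix $\Lambda=vv^T$ of rank exactly one. Moreover $vv^T\to ee^T$ as $P\to\infty$.*

(b) *Draw $m$ independent training examples, with $P$ fixed. Almost surely, for all large $m$, the training cost attains its minimum, and every network which attains it has a matrix of rank exactly one.*

The theorem covers the logistic model with any positive Lipschitz input density on $D$. It also covers two Gaussian classes with a common covariance, conditioned on $D$. Since $p$ is otherwise arbitrary, the posterior may depend on all $N$ coordinates.

The proof is given in the appendix. It compares the value of a prototype near the class boundary with its value elsewhere. This shows that a minimizer has a boundary layer of width $P^{-3/2}$. The layer contains boundedly many prototypes, and those of opposite labels stay apart on this scale. A second eigenvalue $\lambda$ then gains $O(\lambda)$ in total. It loses a multiple of $\lambda$ at each dyadic distance from the boundary, and there are of order $\ln P$ such distances.

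## 5 Generalization ability

In this section the distribution on the ball is arbitrary, and $m$ independent examples are given. We call a network *trained* if its mean training cost is within $1/m$ of the infimum. We use the noise condition

$$\Pr(|\eta(x)|\le t)\lesssim t^\alpha\qquad(t>0),\tag{9}$$

with $0\le\alpha\le1$. For $\alpha=0$ it is no restriction. Constants do not depend on $m$.

**Theorem 5.** *Assume (9), let $2\le P\le m$, and put $u=(N^2+PN)\ln m/m$. With probability at least $1-m^{-2}$, every trained network satisfies*

$$\varepsilon\le2V_P+Cu^{(1+\alpha)/(2+\alpha)}.\tag{10}$$

*Consequently, the following holds almost surely as $m\to\infty$.*

(a) *If $P\to\infty$ and $P\ln m/m\to0$, the error of trained networks tends to $\mathrm{err}^*$.*

(b) *Suppose that $\eta$ is a Lipschitz function of a projection of dimension $k$, and let $P\asymp m^{k/(k+2+\alpha)}$. Then the error exceeds $\mathrm{err}^*$ by $O(m^{-(1+\alpha)/(k+2+\alpha)}\ln m)$.*

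(c) *In either setting of Theorem 2, let $P\to\infty$ with $P^5\ln m=O(m)$. Then trained networks satisfy the corresponding conclusions.*

*Proof.* Consider the sets $A=\{\psi>t\}$, for all networks and all $t\in(0,1)$. For a given $x$, membership is determined by the prototype labels and by the signs of $O(P^2)$ polynomials of degree at most four in $(\Lambda,w_1,\dots,w_P,t)$. By Warren's bound [15], $n$ polynomials of bounded degree in $q$ variables have at most $(Cn)^q$ sign patterns. So the logarithm of the growth function on $2m$ points is $O(mu)$.

For a class of sets with this growth, the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1] give the following. With probability at least $1-m^{-2}$, the frequency of every set $A'$ in the class differs from $\Pr(A')$ by $O(\sqrt{u\Pr(A')}+u)$. We apply this to the sets $A\cap\{y=\sigma\}$ and $A\cap\{y=-\sigma\}$.

The difference of their probabilities is $e(A)=\mathbb E[|\eta|\mathbf 1_A]$. By (9), $\Pr(A)\le Cs^\alpha+e(A)/s$ for all $s>0$. Hence $\Pr(A)\lesssim e(A)^{\alpha/(1+\alpha)}$.

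Let $\hat\varepsilon$ be the training mean of (1). It differs from the training cost by a term which does not depend on the network. Integration against $\phi'(t)\,dt$, followed by Jensen's inequality, gives for all networks

$$|\hat\varepsilon-\varepsilon|\lesssim\sqrt u\,\varepsilon^{\alpha/(2+2\alpha)}+u.\tag{11}$$

For $u\le1$, Young's inequality turns this into $|\hat\varepsilon-\varepsilon|\le\varepsilon/3+Cu^{(1+\alpha)/(2+\alpha)}$, and (10) follows. For $u>1$, (10) is trivial. By the Borel–Cantelli lemma, it remains to estimate $V_P$.

(a) Choose compact subsets of $\{\sigma=+\}$ and $\{\sigma=-\}$ which together carry all but an arbitrarily small probability. They have positive distance. Fine nets in them, with $\Lambda=I/N$, make $\psi$ uniformly small on both. Thus $V_P\to0$.

(b) Take $\Lambda$ proportional to the projection. As prototypes take $h$-nets of the parts of the projected ball where $\eta>0$ and where $\eta<0$, with $h\asymp P^{-1/k}$. The Lipschitz condition gives $\psi\lesssim\min\{1,h^2/\eta^2\}$. Summing over dyadic values of $|\eta|$ with (9), we obtain $V_P\lesssim h^{1+\alpha}\ln(1/h)$. Now apply (10).

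(c) Use (10) with $\alpha=0$. We have $\sqrt u\lesssim P^{-2}\lesssim V_P$ by Theorem 1, so $\varepsilon=O(V_P)$. ∎

The exponent in (b) is the minimax exponent found by Audibert and Tsybakov [1, Theorem 4.1] for Lipschitz posteriors in dimension $k$, without a lower bound on the input density. Their noise condition ignores the set $\eta=0$, but their hypercube argument also applies under (9). Put $h=m^{-1/(k+2+\alpha)}$. Place atoms of mass $ch^{k+\alpha}$ on a $k$-dimensional grid of spacing $h$, with $\eta=\pm ch$. Put the remaining mass on a distant atom with $\eta=c$. Samples from two sign choices which differ at one atom have Kullback–Leibler divergence $O(mh^{k+\alpha+2})=O(1)$. By Assouad's lemma, every classifier has expected excess error $\gtrsim h^{1+\alpha}$ for some choice of signs.

## 6 Discussion

With many prototypes, the GMLVQ cost function performs dimension reduction by itself. Under the conditions of Theorem 2, its preferred rank is the smallest one that preserves the Bayes decision. This supports the practice of reading the leading eigenvectors as the discriminative directions, also for dependent features. Under the conditions of Theorems 3 and 4, the other eigenvalues are exactly zero, so limiting the rank to $k$ in advance loses nothing.

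Several questions remain open. We have not proved exact collapse for overlapping classes with $k\ge2$. The threshold $P_0$ is not explicit, and our results do not cover the single prototype per class used in the experiments of [12]. We have also not treated local matrices, more than two classes, or the convergence of gradient training.

## Appendix

Here we prove Theorem 4. We translate so that $t_*=0$ and $D$ contains a ball of radius $\kappa$ around the origin. All asymptotic statements refer to an arbitrary sequence of minimizers with $P\to\infty$.

**Notation.** Theorem 2(a) applies with $k=1$, and $S=\mathbb Re$ is unique by (4). In particular $V_P\asymp P^{-2}$. Rescale the matrix of a minimizer to have largest eigenvalue one. With a suitable sign of the leading unit eigenvector $v$,

$$\Lambda=vv^T+\Lambda',\qquad\Lambda'v=0,\qquad\lambda:=\|\Lambda'\|\lesssim P^{-2},\qquad\theta:=|v-e|\to0 .$$

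Write $z=v\cdot x$, and call $u_j=v\cdot w_j$ the position of $w_j$. Let $a_\pm(z)$ be the distance from $z$ to the positions labeled $\pm$. Let $w_\pm(x)$ be the closest prototype labeled $\pm$, with ties broken by index. Put $q(x)=|x-w_\sigma(x)|^2_{\Lambda'}$. Then

$$a_\pm^2\le d_\pm\le a_\pm^2+4B^2\lambda,\qquad d_\sigma\ge a_\sigma^2+q.\tag{12}$$

On $D$ we have $|e\cdot x-z|\le2B\theta$. So $|f|\lesssim|z|+\theta$. Where $|z|\ge4B\theta$, we have $|f|\asymp|z|$ and $\sigma=\operatorname{sgn}z$. Define

$$\tau=P^{-3/2},\qquad L(R)=\tau^{4/3}R^{2/3},\qquad\rho=\max_\pm a_\pm(0)+4B\theta+2B\sqrt\lambda+\tau .$$

By (5), $\rho\to0$. By (12), $r_\pm\le|z|+\rho$.

A prototype at a position $u\ge\rho$ is never the closest one of its label to a point of $K_-$. Indeed, $z\le2B\theta$ on $K_-$, so

$$u-z>|z|+a_\pm(0)+2B\sqrt\lambda\ge r_\pm .$$

Thus a positive prototype can be inserted at $u\ge\rho$ without changing $\psi$ on $K_-$. A negative prototype there can be deleted without increasing the cost, and we call it *stray*. The same holds with signs exchanged.

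**Step 1: the value of one prototype.** We show that, for large $P$,

$$V_P-V_{P+1}\asymp\tau^2.\tag{13}$$

Estimates of this kind for ordinary quantization are proved in [8].

Take a minimizer and delete its strays. Fix a closed ball $Q\subset D$ on which $f>0$. We have $d_-\asymp d\asymp1$ whenever $z$ lies in a small fixed neighborhood of $v\cdot Q$.

The concentric ball of half the radius contains a point $x_0$ whose position has distance at least $c/P$ from all $u_j$. Insert a positive prototype at $x_0$. Since $\lambda\lesssim P^{-2}$, the set $\{x\in Q:|x-x_0|_\Lambda\le c/(3P)\}$ has volume $\gtrsim1/P$. On this set $\psi$ decreases by $\gtrsim P^{-2}$, and it increases nowhere on $D$. Hence $V_P-V_{P+1}\gtrsim P^{-3}$.

Conversely, $\int_Qd_+\lesssim P^{-2}$. So on half of $Q$ the closest positive prototype has a position within $C/P$ of $z$. It follows that at least $cP$ positive prototypes are closest to some point of $Q$. Consider their cells $\{x\in K_+:w_+(x)=w_j\}$. By (5), $d_-\asymp1$ on these cells. At least half of the cells satisfy

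$$\int_{\text{cell}}|f|\,(d_++P^{-2})\lesssim P^{-3}.$$

Two of the corresponding prototypes have positions within $C/P$ of each other, hence $\Lambda$-distance $O(1/P)$. Delete one of them. This can increase $\psi$ only on its cell, where the new value is $\lesssim d_++P^{-2}$. Hence $V_{P-1}-V_P\lesssim P^{-3}$, and (13) is proved.

In particular, minimizers have no strays. Summing (13), and using that $V_P$ is positive and nonincreasing, we find that any network with $P-n+n'$ prototypes ($n,n'\ge0$) has

$$\varepsilon\ge V_P+c\tau^2n-C\tau^2n'.\tag{14}$$

**Step 2: replacing the boundary layer.** Let $O$ be a rotation with $Oe=v$ and $\|O-I\|=\theta$. For a suitable constant $C_0$, the map $T=(1-C_0\theta)O$ sends $D$ into itself. Put

$$\varepsilon(R)=\int_{|z|\le R}|f|\phi(\psi),\qquad n(R)=\#\{j:|u_j|\le R\},\qquad G(R)=\int_{TD\cap\{|z|>R\}}\frac q{|z|}\,dx .$$

We claim that there are constants $K\ge2$ and $R_0>0$ such that

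$$\varepsilon(R)+\tau^2n(R)+G(R)\lesssim L(R)\qquad(K\rho\le R\le R_0).\tag{15}$$

For $R>R_0$, the bound $\varepsilon(R)\le V_P\lesssim L(R)$ holds as well.

Take $R_0=\kappa/4$ and $\rho\le R\le R_0$. We construct a network on the line.

- Delete the $n(R)$ positions in $[-R,R]$ and keep the others.
- Move any position outside the interval $v\cdot TD$ to the nearer endpoint.
- Insert the positions $\pm R(i/\nu)^{3/2}$ with label $\pm$, for $1\le i\le\nu=\lceil(R/\tau)^{2/3}\rceil$.

Note that $\tau^2\nu\lesssim L(R)$. Let $\chi(z)$ be the ratio $\psi$ of this network with respect to the rule $\operatorname{sgn}z$. All its prototypes lie on their own side of $0$, and $\pm R$ are among them. Therefore, on $v\cdot TD$,

$$\chi\lesssim(\tau/|z|)^{4/3}\quad(|z|\le R),\qquad\chi\le\frac{a_\sigma^2}{a_\sigma^2+z^2}\quad(|z|>R).$$

Apply this network to $v\cdot Tx=(1-C_0\theta)\,e\cdot x$. The result is an admissible network with matrix $ee^T$. By a change of variables, its excess cost is $\int_{TD}W\phi(\chi(z))\,dx$, where $W(x)=|f(T^{-1}x)|/\det T\asymp|z|$. The part with $|z|\le R$ contributes $O(L(R))$.

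Now let $|z|>R$. Since $p$ is positive and Lipschitz, $W\le(1+C\rho/|z|)|f|$. From (12) and $r_\pm\le|z|+\rho\le2|z|$ we get

$$\Big(1+\frac\rho{|z|}\Big)^2\psi\ge\frac{a_\sigma^2+q}{a_\sigma^2+q+z^2}\ge\chi+\frac{cq}{z^2}.$$

Consequently,

$$W\phi(\chi)\le\Big(1+\frac{C\rho}{|z|}\Big)|f|\phi(\psi)-\frac{cq}{|z|}.$$

Integrating and comparing with (14), we obtain

$$\varepsilon(R)+c\tau^2n(R)+cG(R)\le CL(R)+C\rho\int_{|z|>R}\frac{|f|\phi(\psi)}{|z|}.\tag{16}$$

Let $\beta=\sup_{R\ge K\rho}\varepsilon(R)/L(R)$, which is finite. For $R\ge K\rho$, a dyadic decomposition bounds the last integral by $C\beta L(R)/R$. Hence $\beta\le C+C\beta/K$, with $C$ independent of $K$. Fixing $K$ large gives $\beta\lesssim1$, and (16) then gives (15).

**Step 3: every scale penalizes a second eigenvalue.** We claim that, for every unit vector $\omega\perp v$,

$$\int_{TD\cap\{|z|>K\rho\}}\frac{(\omega\cdot(x-w_\sigma(x)))^2}{|z|}\,dx\gtrsim\ln\frac1\rho.\tag{17}$$

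Consider a shell $TD\cap\{R<|z|\le2R\}$ with $K\rho\le R\le R_0/5$. Its volume is $\asymp R$. On it $|f|\psi\gtrsim d_\sigma/R$. By (15), $d_\sigma\lesssim L(R)$ on at least half of the shell.

Since $r_\sigma\le3R$ on the shell, at most $n(5R)$ prototypes occur there as $w_\sigma(x)$. So the points of the shell with $d_\sigma\lesssim L(R)$ and $|\omega\cdot(x-w_\sigma)|\le\delta$ have volume

$$\lesssim\delta\,n(5R)\sqrt{L(R)}\lesssim\delta\,L(R)^{3/2}/\tau^2=\delta R .$$

For a small fixed $\delta$, a quarter of the shell therefore has $|\omega\cdot(x-w_\sigma)|>\delta$. Each dyadic shell contributes a positive constant, which proves (17).

Choosing $\omega$ as the second eigenvector and using (15), we get

$$\lambda\ln(1/\rho)\lesssim G(K\rho)\lesssim L(\rho)\le\rho^2.\tag{18}$$

**Step 4: the layer has width $\rho\asymp\tau$.** Suppose that $\rho/\tau\to\infty$ along a subsequence. Then $\varepsilon(K\rho)=o(\rho^2)$ by (15), and $\sqrt\lambda=o(\rho)$ by (18). After passing to a further subsequence, one of two cases occurs.

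*Case $\theta=o(\rho)$.* Then $a_+(0)\ge\rho/2$, say. For $\rho/8\le z\le\rho/4$ we have $f\gtrsim\rho$, $r_+\ge\rho/4$ and $r_-\le2\rho$. Hence $\varepsilon(\rho)\gtrsim\rho^2$, a contradiction.

*Case $\theta\gtrsim\rho$.* Let $\omega$ be the unit vector along $e-(e\cdot v)v$, and put

$$X=\{x:|z|\le\kappa\theta/16,\ |x-\kappa\omega/2|\le\kappa/4\},\qquad x'=x-\kappa\omega .$$

The set $X$ has volume $\asymp\theta$. For $x\in X$ we have $f(x)\gtrsim\theta$, $-f(x')\gtrsim\theta$ and $|x-x'|_\Lambda\le\kappa\sqrt\lambda$. Since $\varepsilon(K\rho)=o(\theta^2)$, both $\psi(x)$ and $\psi(x')$ are at most $1/10$ on half of $X$.

By Lemma 1(a), each such $x$ has $z$ within $C\sqrt\lambda$ of a position in $[-K\rho,K\rho]$. Therefore, by (15) and (18),

$$\theta\lesssim n(K\rho)\sqrt\lambda=o\big(L(\rho)^{3/2}/\tau^2\big)=o(\rho),$$

again a contradiction.

We conclude that

$$\rho\asymp\tau,\qquad\theta\lesssim\tau,\qquad\lambda=o(\tau^2),\qquad n(C\tau)=O(1)\ \text{ for each fixed }C.\tag{19}$$

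**Step 5: removing the small eigenvalues.** The *flat network* has the same prototypes and the matrix $vv^T$. Let $\psi_0$ be its ratio and $\varepsilon_0$ its excess cost. Put $A(z)=a_+^2+a_-^2$. By (12), $\psi_0-\psi\lesssim\min\{1,\lambda/A\}$ almost everywhere.

For $|z|>K\rho$, the absence of strays gives $a_{-\sigma}^2\asymp A\asymp z^2$. Hence in this region

$$\Big(1+\frac{4B^2\lambda}A\Big)\psi\ge\frac{a_\sigma^2+q}{A+q}\ge\psi_0+\frac{cq}{z^2}.$$

Dyadic summation of the bound $\varepsilon(R)\lesssim L(R)$ gives

$$\int_{|z|>K\rho}\frac{|f|\psi}{z^2}\lesssim\frac{L(\rho)}{\rho^2}\le1.\tag{20}$$

We also have $|f|\lesssim\tau$ for $|z|\le K\rho$. Together with the first inequality of (18), these estimates yield

$$0\le\varepsilon_0-V_P\le C\lambda-c\lambda\ln\frac1\rho+C\tau\int_{-K\rho}^{K\rho}\min\Big\{1,\frac\lambda{A(z)}\Big\}\,dz.\tag{21}$$

By (19), only $O(1)$ positions are closest to a point of $[-K\rho,K\rho]$. So the integral is $O(\sqrt\lambda)$, and

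$$\varepsilon_0\le V_P+o(\tau^2).\tag{22}$$

**Step 6: opposite prototypes stay apart.** We claim that

$$A(z)\gtrsim\tau^2\qquad(|z|\le K\rho).\tag{23}$$

Let $F$ be the marginal of $f$ along $v$. We can write $F(z)=z(e\cdot v)I_0(z)+I_1(z)$. Here $I_0$ and $I_1$ are the integrals of $p$ and of $((e-(e\cdot v)v)\cdot x)\,p$ over the section of $D$ at height $z$.

Regard these sections as subsets $D_z$ of $v^\perp$. Convex combination with $\pm\kappa v$ shows that $(1-C|z-z'|)D_z\subset D_{z'}$ for $|z|,|z'|\le\kappa/2$. Thus, near $0$, the function $I_0\asymp1$ has Lipschitz constant $O(1)$, and $I_1$ has Lipschitz constant $O(\theta)$. So $F'\asymp1$ on a fixed interval around $0$.

Moreover, $zF(z)\ge0$ for $|z|\ge4B\theta$. Hence $F$ changes sign at a single point, which is $O(\tau)$. For the rest of this step we measure positions from that point, so that $|F(z)|\asymp|z|$ near $0$.

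Apply (2) to the projected data. A network with matrix $vv^T$ has expected cost $\mathrm{err}(\mathbb Rv)+\int|F|\phi(\chi)\,dz$, where $\chi$ is its ratio with respect to $\operatorname{sgn}z$.

In the flat network, reflect through $0$ every position that lies on the wrong side. There are no strays, so these positions are $O(\tau)$ and the new ones are admissible. Reflection moves a prototype closer to every point on its own side and farther from every point on the other side. So $\chi$ increases nowhere.

If (23) fails, then along a subsequence two positions $u_+$ and $u_-$ of opposite labels satisfy $u_\pm/\tau\to\xi$ for some real $\xi$.

*Case $\xi\ne0$, say $\xi>0$.* Consider the interval of radius $\delta\tau$ around $u_+$, with $\delta<\xi/4$. Before reflection, $a_-\le2\delta\tau$ on it. By (19), $a_+\ge c\delta\tau$ on half of it, where $c$ does not depend on $\delta$. So $\chi$ is bounded below on this half, independently of $\delta$.

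After reflection, $\chi\le(2\delta/\xi)^2$ on the whole interval. For a small fixed $\delta$, the cost has therefore decreased by a positive multiple of $\tau^2$. This contradicts (22).

*Case $\xi=0$.* After reflection, each label has a position of size $o(\tau)$ on its own side, and (22) still holds. Let $u_1\le u_2$ be the two smallest positions labeled $+$, so that $u_1=o(\tau)$.

If $u_2=o(\tau)$ along a subsequence, delete $u_1$. This increases $\chi$ only on $[0,u_2]$ and costs $o(\tau^2)$, contrary to (13).

Otherwise $u_2\ge\zeta\tau$ for a fixed $\zeta>0$. Move $u_1$ to $\delta\tau$, with $\delta<\zeta/4$. This increases $\chi$ only on $[0,\delta\tau]$, at a cost of $O(\delta^2\tau^2)$. On $[\zeta\tau/4,\zeta\tau/2]$, the value of $\chi$ falls from $1/2-o(1)$ to at most $1/2-c\delta/\zeta$. This gains at least $c\delta\zeta\tau^2$. For a small fixed $\delta$ the net gain contradicts (22).

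This proves (23).

**Step 7: conclusion.** By (23), the last term of (21) is $O(\lambda)$. Hence

$$0\le\lambda\,\big(C-c\ln(1/\rho)\big).$$

Since $\rho\to0$, we have $\lambda=0$ for large $P$. The sequence of minimizers was arbitrary, so part (a) follows.

For part (b), we show that the cost increases linearly as one leaves the matrices of rank one. The use of such a property to carry low rank over to finite samples follows [5]. The gradient of the expected cost with respect to $\Lambda$ is

$$H=\int\frac{|f|\phi'(\psi)}{d^2}\Big[d_{-\sigma}(x-w_\sigma)(x-w_\sigma)^T-d_\sigma(x-w_{-\sigma})(x-w_{-\sigma})^T\Big]dx .$$

At a minimizer, (17), (20) and (23) give $\omega^TH\omega\ge c\ln(1/\rho)-C$ for all unit vectors $\omega\perp v$. Enlarge $P_0$ so that this is at least $1$, and fix $P\ge P_0$.

The minimizers form a compact set $\mathcal M$, on which $d$ is bounded below throughout $D$. By (13), prototypes of equal label have distinct positions, so ties have measure zero. Hence $H$ is continuous at every point of $\mathcal M$. On a neighborhood of $\mathcal M$, therefore, $d$ stays bounded below, and $\omega^TH\omega\ge1/2$ for all unit vectors $\omega$ orthogonal to the leading eigenvector.

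On this neighborhood, each entry of the gradient for a single example is a finite sum of products. One factor comes from a bounded equicontinuous family. The other is the indicator of a polyhedron with at most $P$ faces. The uniform law of large numbers applies to this class. So almost surely, for large $m$, the gradient $\hat H$ of the training cost satisfies $\omega^T\hat H\omega\ge1/4$ there.

By (11), $\hat\varepsilon\to\varepsilon$ uniformly, almost surely. So for large $m$, the infimum of the training cost is approached only in an arbitrarily small closed neighborhood of $\mathcal M$. The training cost is continuous there and attains its minimum.

Take a network which attains it, and write its rescaled matrix as $vv^T+\Lambda'$. The path $vv^T+t\Lambda'$, $0\le t\le1$, stays in the neighborhood where the gradient bound holds. Along it the training cost is Lipschitz, with derivative $\operatorname{tr}(\hat H\Lambda')\ge\frac14\operatorname{tr}\Lambda'$ for almost every $t$. Minimality at $t=1$ forces $\Lambda'=0$. ∎
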